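# Competitive Prices for the Fuzzy Core of Exchange Economies with Nonconvex Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fuzzy core and the TU-fuzzy core of a finite exchange economy with $\ell$ goods when utility functions need not be quasi-concave. For monotone, locally nonsatiated and possibly discontinuous utilities, every fuzzy core allocation has a price at which all budgets balance and all but at most $\ell-1$ agents minimize expenditure. This bound is attained. If the net trades span a hyperplane, the exceptional agents must be monopolists, and at strictly positive prices this describes exactly the exceptional sets that can occur. For continuous, strictly increasing utilities on $\mathbb R^\ell_+$ and interior endowments, the fuzzy core of every sufficiently large replica equals the Walrasian set if $\ell=2$, but this can fail if $\ell=3$. Finally, let utility be transferable and endowments interior. With at least $\ell+1$ agents of each type, the TU-fuzzy core is nonempty if and only if a competitive outcome exists. With at least $\ell+2$, it equals the set of competitive outcomes. Both thresholds are optimal.

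*Keywords:* Fuzzy core, TU-fuzzy core, exchange economy, nonconvex preferences, core equivalence, colorful Carathéodory theorem

## 1 Introduction

Aubin (1979) allowed the members of a blocking coalition to take part at arbitrary rates. The allocations that survive all such objections form the fuzzy core. With convex preferences and the usual regularity assumptions they are precisely the Walrasian allocations, so the limit in the theorem of Debreu and Scarf (1963) is reached within a finite economy.

Quasi-concavity also underlies the non-emptiness theorems of Predtetchinski (2005), Allouch and Predtetchinski (2008) and Liu (2022). Song, Liu and Cui (2026) weakened the continuity required in these results and defined a transferable utility version, the TU-fuzzy core. They asked whether concavity is needed, and stated that convexity assumptions can be omitted when there are two agents. That statement does not hold (Example 2.1), but it draws attention to a real feature of the definition. Each member of a fuzzy coalition consumes a single bundle, so a small population cannot convexify itself. This suggests a question: how much of the competitive character of the fuzzy core survives without convexity, and how many agents does it take to recover all of it?

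The closest earlier work is Hüsseinov (1994), who showed that a fuzzy core allocation of a nonconvex economy need not be Walrasian and restored the equivalence by enlarging the class of coalitions. For the ordinary core, Anderson (1978) found prices at which the budget and optimality conditions hold approximately on average. Anderson and Mas-Colell (1988) showed that core allocations can nevertheless stay far from the demand sets. The idea of bounding a number of exceptional agents by the number of goods goes back to the Shapley–Folkman lemma in Starr (1969). We know of no such bound for Aubin's original fuzzy core.

If the preferred net trades of each agent are given a color, a fuzzy objection is a simplex that has vertices of distinct colors and contains the origin. This connects the question to the colorful Carathéodory theorem of Bárány (1982) and its extensions by Kalai and Meshulam (2005), Holmsen, Pach and Tverberg (2008), Arocha et al. (2009), Meunier and Deza (2013) and Holmsen (2016). See Blagojević, Karasev and Zsigri (2026) for a recent account. With at least $\ell+1$ agents, Holmsen's theorem yields a price that supports all but $\ell-1$ of the preferred sets. It does not make budgets balance, since the remaining agents might subsidize everyone else. We therefore prove a version in which one point of every color is prescribed in advance (Lemma 3.1).

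In this paper, that lemma gives three groups of results.

- For monotone, locally nonsatiated utilities, a fuzzy core allocation has a budget-balancing price with at most $\ell-1$ exceptional agents. When the net trades span a hyperplane, we determine who these agents can be (Theorems 3.1–3.3).
- For continuous, strictly increasing utilities on $\mathbb R^\ell_+$ and interior endowments, finitely many replications remove all exceptions with two goods, but not always with three (Theorem 3.4 and Example 3.1).
- For the TU-fuzzy core with interior endowments, the numbers of replications needed depend only on $\ell$, and we find them exactly (Theorem 3.6 and Example 3.2).

Section 2 contains the definitions and two standard tools. Section 3 proves the results, and Section 4 concludes.

## 2 Fuzzy core, prices and colorful simplices

### 2.1 Fuzzy core and balancing prices

Let $N=\{1,\dots,n\}$. In an economy $\mathcal E=\{X_i,w_i,u_i\}_{i\in N}$, agent $i$ has a consumption set $X_i\subseteq\mathbb R^\ell$, an endowment $w_i\in X_i$ and a utility function $u_i:X_i\to\mathbb R$. The set of feasible allocations is $F(\mathcal E)=\{x\in\prod_iX_i:\sum_ix_i=\sum_iw_i\}$. We write $e_1,\dots,e_\ell$ for the unit vectors, $e$ for their sum, and $y\gg0$ when all coordinates of $y$ are positive.

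The following assumptions, each for all $i\in N$, are used only where stated.

- **(A1)** Every neighborhood of every $y\in X_i$ contains some $y'\in X_i$ with $u_i(y')>u_i(y)$.
- **(A2)** $X_i+\mathbb R^\ell_+\subseteq X_i$, and $u_i$ is nondecreasing.
- **(A3)** $w_i\in\operatorname{int}\operatorname{co}X_i$.

An economy is *standard* if, for all $i$, $X_i=\mathbb R^\ell_+$, $w_i\gg0$, and $u_i$ is continuous and strictly increasing. A standard economy satisfies (A1)–(A3), and its preferences need not be convex.

For $x\in F(\mathcal E)$, the net trade and the set of preferred net trades of agent $i$ are
$$z_i=x_i-w_i,\qquad A_i(x)=\{y-w_i:\ y\in X_i,\ u_i(y)>u_i(x_i)\}.$$
Under (A1), $z_i\in\operatorname{cl}A_i(x)$.

**Definition 2.1.** An allocation $x\in F(\mathcal E)$ is *blocked* if there are a nonempty $S\subseteq N$, rates $\pi_i>0$ and trades $a_i\in A_i(x)$ for $i\in S$ with $\sum_{i\in S}\pi_ia_i=0$. The *fuzzy core* $C_f(\mathcal E)$ is the set of feasible allocations that are not blocked.

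Only the ratios of the rates matter, so we do not normalize them.

**Definition 2.2.** A vector $p\ne0$ is a *balancing price* for $x\in F(\mathcal E)$ if $p\cdot z_i=0$ for all $i$. The set of *exceptional agents* at such a price is
$$E(x,p)=\{i\in N:\ p\cdot a<0\text{ for some }a\in A_i(x)\}.$$
The allocation is *Walrasian*, written $x\in W(\mathcal E)$, if some balancing price is strictly positive on every $A_i(x)$.

Thus a non-exceptional agent minimizes expenditure, in the sense that no better bundle in $X_i$ is cheaper than $x_i$.

**Proposition 2.1.**

*(i) $W(\mathcal E)\subseteq C_f(\mathcal E)$.*

*(ii) Under (A2), $x$ is blocked whenever $\sum_{i\in S}\pi_ia_i\le0$ for some nonempty $S$, $\pi_i>0$ and $a_i\in A_i(x)$.*

*(iii) In a standard economy, every $i\notin E(x,p)$ maximizes utility on the budget set. In particular, $E(x,p)=\emptyset$ implies $x\in W(\mathcal E)$.*

*Proof.* For (i), apply the price to the blocking equation. For (ii), give the surplus to one member of $S$. For (iii), suppose that $u_i(y)>u_i(x_i)$ and $p\cdot y\le p\cdot w_i$. Some $y'\in X_i$ has $p\cdot y'<p\cdot w_i$. Moving $y$ slightly towards $y'$ shows that $i\in E(x,p)$. ∎

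Without convexity, both cores can be empty even with two agents. The TU-fuzzy core is recalled in Definition 3.2.

**Example 2.1.** Let $\ell=1$, $n=2$, $X_i=[0,3]$, $w_i=1$ and $u_i(y)=|4y-5|$. Take a feasible $x$, say with $x_1\le1\le x_2\le2$. Then $u_1(x_1)\le5<u_1(3)$ and $u_2(x_2)\le3<u_2(0)$. The bundles $(3,0)$ with rates $(\frac13,\frac23)$ block $x$, so $C_f(\mathcal E)=\emptyset$.

Every attainable TU payoff vector has $v_1+v_2\le8$. If, say, $v_2\le v_1$, the same objection gives weighted utility $\frac{17}3>4\ge\frac13v_1+\frac23v_2$. So the TU-fuzzy core is empty too.

By continuity, these objections remain valid in a neighborhood, so both local stability conditions of Song, Liu and Cui (2026) hold. Their Corollaries 3.2 and 3.3 therefore fail as stated. The sets $V(N)$ in their proofs need not contain the payoffs of objections made by all agents at unequal rates.

### 2.2 Colorful simplices

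We say that nonempty sets $A_1,\dots,A_m\subseteq\mathbb R^d$ *avoid the origin* if $0\notin\operatorname{co}\{a_1,\dots,a_m\}$ whenever $a_i\in A_i$ for all $i$. Under (A1), $x\in C_f(\mathcal E)$ exactly when $A_1(x),\dots,A_n(x)$ avoid the origin.

The *join* of finite sets $B_1,\dots,B_m$ is the simplicial complex on their disjoint union whose faces have at most one vertex from each $B_i$. We use two standard facts, from Matoušek (2003, Section 4.4) and Moreau (1962) respectively.

**Lemma 2.1.** *The join of $m$ nonempty finite sets is $(m-2)$-connected. In particular, if $m\ge d+1$, every continuous map from the sphere $\mathbb S^{d-1}$ to it is homotopic to a constant.*

**Lemma 2.2.** *Let $K\subseteq\mathbb R^d$ be a closed convex cone and $P=\{p:p\cdot v\ge0\text{ for all }v\in K\}$. There are continuous maps $p:\mathbb R^d\to P$ and $v:\mathbb R^d\to K$ with $y=p(y)-v(y)$ and $p(y)\cdot v(y)=0$ for all $y$.*

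## 3 Prices for (TU) fuzzy cores of economies with nonconvex preferences

### 3.1 Exceptional agents in the fuzzy core

If $m\ge d+1$ finite sets in $\mathbb R^d$ avoid the origin, the theorem of Holmsen (2016) places all but $d-1$ of them in a half-space through the origin. The next lemma shows that a closed half-space with this property can also contain a prescribed point of every set. The use of the connectivity of joins is familiar from that literature.

**Lemma 3.1.** *Let $m\ge d+1$, let $A_1,\dots,A_m\subseteq\mathbb R^d$ avoid the origin, and let $b_i\in\operatorname{cl}A_i$. Then there is $p\neq0$ such that $p\cdot b_i\ge0$ for every $i$, and $p$ is nonnegative on $A_i$ for all but at most $d-1$ indices $i$.*

*Proof.* **Step 1.** Suppose first that the sets are finite, so that $b_i\in A_i$. Put
$$D_i=\{b_i\}\cup\{a-a':a,a'\in A_i,\ a\ne a'\}.$$
Suppose also that the sets are in *general position*: any $d$ vectors taken from $d$ differently indexed sets $D_i$ are linearly independent.

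Let $K$ be the convex cone generated by $b_1,\dots,b_m$, and let $P$ be as in Lemma 2.2. Assume, for a contradiction, that every $p\in P\setminus\{0\}$ takes a negative value on at least $d$ of the sets $A_i$.

For $p\in P$ and $a\in A_i$, define the continuous functions
$$\lambda_{i,a}(p)=(p\cdot b_i)\Big[\min\big(\{0\}\cup\{p\cdot a':a'\in A_i\setminus\{a\}\}\big)-p\cdot a\Big]^+,\qquad \Lambda(p)=\sum_{i}\sum_{a\in A_i}\lambda_{i,a}(p)\,a.$$
The weight $\lambda_{i,a}(p)$ is positive exactly when $p\cdot b_i>0$, $p\cdot a<0$, and $a$ is the unique minimizer of $p$ on $A_i$.

Let $p\in P\setminus\{0\}$. By general position, $p$ is orthogonal to a vector of $D_i$ for at most $d-1$ indices $i$. By assumption, $p$ then takes a negative value on $A_i$ for some other index $i$, and for that index one of the weights is positive. Hence
$$p\cdot\Lambda(p)<0\quad\text{for }p\in P\setminus\{0\},\qquad \Lambda(0)=0.\tag{3.1}$$

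Since $0\notin\operatorname{co}\{b_1,\dots,b_m\}$, $K$ is the cone over a polytope whose vertices are positive multiples of some of the $b_i$. Triangulating this polytope without new vertices gives continuous, piecewise linear functions $\mu_i:K\to\mathbb R_+$ with $v=\sum_i\mu_i(v)b_i$.

For $y\in\mathbb S^{d-1}$, write $p=p(y)$ and $v=v(y)$, and put
$$t_{i,a}(y)=\begin{cases}\lambda_{i,a}(p),&a\ne b_i,\\ \lambda_{i,a}(p)+\mu_i(v),&a=b_i.\end{cases}$$
Because $p\cdot v=0$, we have $\mu_i(v)=0$ whenever $p\cdot b_i>0$. If $p\cdot b_i=0$, then all $\lambda_{i,a}(p)$ vanish. So for each $i$ at most one $t_{i,a}(y)$ is positive. Moreover, some $t_{i,a}(y)$ is positive, by (3.1) if $p\neq0$ and because $v=-y\ne0$ if $p=0$.

After normalization, these weights define a continuous map from $\mathbb S^{d-1}$ to the join of the $A_i$. The affine map from the join to $\mathbb R^d$ that sends each vertex to the corresponding point misses the origin. By Lemma 2.1, the map
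$$h_0(y)=\sum_{i,a}t_{i,a}(y)\,a=\Lambda(p)+v$$
is therefore homotopic to a constant in $\mathbb R^d\setminus\{0\}$.

Now consider
$$h_s(y)=(1-s)\Lambda(p)-sp+v,\qquad 0\le s\le1.$$
If $p\ne0$, then $p\cdot h_s(y)<0$ by (3.1). If $p=0$, then $h_s(y)=-y$. So $h_s$ never vanishes, and $h_1(y)=-y$. The antipodal map is not homotopic to a constant in $\mathbb R^d\setminus\{0\}$, which is the desired contradiction.

**Step 2.** In the general case, fix a dense sequence in each $A_i$. For each $k$, form a finite subset of $A_i$ from the first $k$ terms and a distinguished point within $1/k$ of $b_i$.

For finite sets, avoiding the origin is an open condition. General position fails only on the zero sets of finitely many determinants, none of which is identically zero as a polynomial in the points. We can therefore move every point by less than $1/k$ so that Step 1 applies. This gives a unit vector $p^k$ and a set of at most $d-1$ excluded indices. Along a subsequence the excluded set is constant and $p^k$ converges. The limit has the required properties. ∎

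The first main result needs neither convexity nor continuity.

**Theorem 3.1.** *Let $\mathcal E$ satisfy (A1), and suppose that (A2) holds or $n\ge\ell+1$. Then every $x\in C_f(\mathcal E)$ has a balancing price $p$ with*
$$|E(x,p)|\le\ell-1.$$
*Under (A2), one can take $p\ge0$.*

*Proof.* If $n\ge\ell+1$, apply Lemma 3.1 to the sets $A_i(x)$ with $b_i=z_i$. Under (A2), add the $\ell$ singletons $\{e_1\},\dots,\{e_\ell\}$. The resulting $n+\ell$ sets avoid the origin by Proposition 2.1(ii), and the lemma then also gives $p\ge0$. In both cases $p\cdot z_i\ge0$ for all $i$. As $\sum_iz_i=0$, all these inequalities are equalities. ∎

**Remark 3.1.** Without (A2), the condition $n\ge\ell+1$ is needed. Take $\ell$ agents with $X_i=\mathbb R^\ell$ and $w_i=0$. Let $u_i(y)=\|y\|$ on the closed rays through $e_1,\dots,e_\ell,-e$, and $u_i(y)=-1/\|y\|$ elsewhere. Any $\ell$ of the rays are linearly independent, so $0\in C_f(\mathcal E)$. Every $p\ne0$ is negative on one of the rays, so all $\ell$ agents are exceptional.

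We now ask which agents can be exceptional.

**Definition 3.1.** A set $E\subseteq N$ is a *monopoly set* for the net trades $(z_i)_{i\in N}$ if for each $i\in E$ there is $q_i\in\mathbb R^\ell$ with
$$q_i\cdot z_i<0,\qquad q_i\cdot z_j=0\quad(j\in E\setminus\{i\}),\qquad q_i\cdot z_j\ge0\quad(j\notin E).$$

Read $q_i\cdot y$ as the amount of a composite good in the bundle $y$. Then agent $i$ is the only seller of that good, and only agents outside $E$ buy it.

**Theorem 3.2.** *Let $\mathcal E$ satisfy (A1) and (A2). Let $x\in C_f(\mathcal E)$, and suppose that its net trades span the hyperplane $p^\perp$, where $p\ge0$ and $p\neq0$. Then $E(x,p)$ is a monopoly set.*

*Proof.* Write $E=E(x,p)$, and let
$$D=\Big\{t\in\mathbb R^n:\sum_it_iz_i=0\Big\},\qquad D_S=\{t\in D:t_i=0\text{ for }i\in S\}.\tag{3.2}$$
Then $\mathbf 1=(1,\dots,1)\in D$ and $\dim D=n-\ell+1$.

Suppose that no vector $q_k$ as in Definition 3.1 exists for some $k\in E$. By Farkas' lemma,
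$$z_k\in\operatorname{cone}\{z_j:j\notin E\}+\operatorname{span}\{z_j:j\in E\setminus\{k\}\}.$$
So some $s\in D$ has $s_k<0$ and $s_j\ge0$ for $j\notin E$. Adding a small multiple of $\mathbf 1$ makes the latter inequalities strict. After a further small perturbation in $D$, the vector $s$ lies in none of the proper subspaces $D_S+\mathbb R\mathbf 1$ for which $D_S$ has codimension at least two in $D$.

Move along the segment from $\mathbf 1$ to $s$, and let $t$ be the first point with a zero coordinate. Put $S=\{i:t_i=0\}$. Then $\emptyset\ne S\subseteq E$. Since $s\in D_S+\mathbb R\mathbf 1$ and $\mathbf 1\notin D_S$, the subspace $D_S$ has codimension one in $D$. Thus $Y=\operatorname{span}\{z_j:j\notin S\}$ has dimension
$$(n-|S|)-\dim D_S=\ell-|S|.$$
Also $\sum_{j\notin S}t_jz_j=0$ with positive coefficients. Hence every vector of $Y$ is a nonnegative combination of the $z_j$ with $j\notin S$.

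Let $\rho$ be the orthogonal projection onto $Y^\perp$, a space of dimension $|S|$. We claim that the $|S|+1$ sets
$$\rho\big(A_i(x)+\operatorname{int}\mathbb R^\ell_+\big)\quad(i\in S),\qquad\{\rho(e)\}$$
avoid the origin. Otherwise $\sum_{i\in S}\pi_ia_i+h\in Y$ for some $\pi_i\ge0$, $a_i\in A_i(x)$ and $h\gg0$. There are then $\pi_j\ge0$ for $j\notin S$ with
$$\sum_{i\in S}\pi_ia_i+\sum_{j\notin S}\pi_jz_j=-h.$$
By (A1), we can replace each $z_j$ by a nearby point of $A_j(x)$ while keeping every coordinate of the sum negative. Proposition 2.1(ii) then blocks $x$. This proves the claim.

Apply Lemma 3.1 in $Y^\perp$, with the prescribed points $\rho(z_i)$ and $\rho(e)$. We obtain a nonzero $q\in Y^\perp$ with $q\cdot e\ge0$ and $q\cdot z_i\ge0$ for $i\in S$. At most $|S|-1$ sets are excluded, so $q$ is nonnegative on $A_{i_0}(x)$ for some $i_0\in S$.

Since $q\cdot z_j=0$ for $j\notin S$, feasibility gives $q\cdot z_i=0$ for all $i$. So $q$ is a nonzero multiple of $p$, and $q\cdot e\ge0$ makes the multiple positive. Therefore $i_0\notin E$, contradicting $S\subseteq E$. ∎

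Theorems 3.1 and 3.2 and Proposition 2.1(iii) give an exact equivalence in the absence of monopolists.

**Corollary 3.1.** *In a standard economy, let the net trades of $x\in C_f(\mathcal E)$ span a hyperplane. If no $q\in\mathbb R^\ell$ satisfies $q\cdot z_i<0$ for exactly one agent $i$, then $x$ is Walrasian.*

At strictly positive prices, Theorem 3.2 has a full converse.

**Theorem 3.3.** *Let $p\gg0$, let $z_1,\dots,z_n$ span $p^\perp$ and sum to zero, and let $E$ be a monopoly set for them. Then some standard economy has an allocation $x\in C_f(\mathcal E)$ with these net trades and $E(x,p)=E$.*

*Proof.* For $S\subseteq E$ put $p^S=p+\delta\sum_{i\in S}q_i$, where $\delta>0$ is so small that every $p^S\gg0$. For $i\in E$ put $c_i=-z_i-\varepsilon e$. If $\varepsilon>0$ is small, Definition 3.1 gives
$$p^S\cdot z_j\ge0\quad(j\notin S),\qquad p^S\cdot z_i<0<p^S\cdot c_i\quad(i\in S).\tag{3.3}$$

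Let $\varphi(a)=\min_{S\subseteq E}p^S\cdot a$, which is continuous and strictly increasing. Choose $w_i\gg0$ so large that $x_i=w_i+z_i\ge0$, and $w_i+c_i\ge0$ for $i\in E$. On $\mathbb R^\ell_+$ define
$$u_i(w_i+a)=\begin{cases}\varphi(a-z_i),&i\notin E,\\ \max\{\varphi(a-z_i),\varphi(a-c_i)\},&i\in E.\end{cases}$$
For $i\in E$, (3.3) with $S=\{i\}$ gives $\varphi(z_i-c_i)<0$. Hence $u_i(x_i)=0$ for all $i$.

Let $T\subseteq N$ be nonempty and $a_j\in A_j(x)$ for $j\in T$. Put $S=\{i\in T\cap E:\varphi(a_i-c_i)>0\}$. For $i\in S$ we have $p^S\cdot a_i>p^S\cdot c_i>0$. For $j\in T\setminus S$ we have $p^S\cdot a_j>p^S\cdot z_j\ge0$. So $T$ cannot block, and $x\in C_f(\mathcal E)$.

Since $p^\emptyset=p$, no agent outside $E$ is exceptional. For $i\in E$, the trade $c_i+\frac\varepsilon2e$ belongs to $A_i(x)$ and has negative value at $p$. ∎

**Corollary 3.2.** *For all $n\ge\ell\ge2$, some standard economy has a fuzzy core allocation with at least $\ell-1$ exceptional agents at every balancing price.*

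*Proof.* Take $p=e$ and $E=\{1,\dots,\ell-1\}$. For $i\in E$ let $z_i=e_\ell-e_i$ and $q_i=e_i$. Divide $-\sum_{i\in E}z_i$ equally among the other agents, and apply Theorem 3.3. The balancing prices are the nonzero multiples of $e$. At a negative multiple every agent is exceptional. ∎

### 3.2 The fuzzy core of replica economies

Two agents have the same *type* if they have the same consumption set, endowment and utility function. The replica $\mathcal E^r$ contains $r$ copies of each agent of $\mathcal E$. Its allocations may give different bundles and different utilities to agents of one type. Whether replication eliminates the exceptional agents depends on the number of goods.

**Theorem 3.4.** *Let $\mathcal E$ be a standard economy with $\ell=2$. There is $r_0$ such that $C_f(\mathcal E^r)=W(\mathcal E^r)$ for all $r\ge r_0$.*

*Proof.* Let $\Delta$ be the unit simplex in $\mathbb R^2$. For a type with endowment $w$ and utility $u$, define
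$$U(q)=\sup\{u(y):y\in\mathbb R^2_+,\ q\cdot y<q\cdot w\},\qquad q\in\Delta.$$
The sets $\{q:U(q)>\alpha\}$ are open, so $U$ attains its minimum. Call the type *active* if $\min U>u(w)$. For an active type, choose $\eta>0$ with $u(w+\eta e)<\min U$. Take $r_0\ge2$ such that $(r_0-1)\eta e\ge w$ for every active type.

Let $r\ge r_0$, and suppose that $x\in C_f(\mathcal E^r)$ is not Walrasian. By Theorem 3.1 and Proposition 2.1(iii), some balancing price $p\in\Delta$ has exactly one exceptional agent $i$. Let $w,u,U$ belong to the type of $i$. Every other agent $j$ of this type satisfies
$$u(x_j)\ge U(p)>u(x_i)\ge u(w),\tag{3.4}$$
where the last inequality holds because $\{i\}$ does not block. In particular $z_j\ne0$, so the net trades span the line $p^\perp$. By Theorem 3.2, $z_i\ne0$ and every other net trade is a nonnegative multiple of $-z_i$.

The type of $i$ is active. To see this, take $q\in\Delta$ and a small $\varepsilon>0$. If $q\cdot z_i<0$, then $x_i+\varepsilon e$ is cheaper and better than $w$. Otherwise $q\cdot z_j\le0$, and $(1-\varepsilon)x_j$ is cheaper and better than $w$. In both cases $U(q)>u(w)$.

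By (3.4), we now have $u(x_j)>u(w+\eta e)$, so the largest coordinate of $z_j$ exceeds $\eta$. Let $k$ be a good in which $-z_i$ is largest. Then at least $r-1$ agents each buy more than $\eta$ of good $k$, and only agent $i$ sells it. Agent $i$ owns at most $(r-1)\eta$ of this good, which contradicts $x_i\ge0$. Proposition 2.1(i) gives the reverse inclusion. ∎

**Example 3.1.** We construct a standard economy with three goods and two agents such that $C_f(\mathcal E^r)\ne W(\mathcal E^r)$ for every $r\ge2$.

Let $Q=[-\frac12,\frac12]^2$ and $p(s,t)=(1+s,1+t,1)$. For a differentiable convex function $\Phi$ on $\mathbb R^2$, put
$$\widehat\Phi(a)=\min_{(s,t)\in Q}\{p(s,t)\cdot a+\Phi(s,t)\},\qquad a\in\mathbb R^3.$$
This function is continuous and strictly increasing. The minimum is attained at $(s,t)\in Q$ whenever the first two coordinates of $a$ equal $-\nabla\Phi(s,t)$.

Take $F=s+t^2$, $G=s-t$ and $H=-s+t^2$. Both types have endowment $w=2e$, and their utilities are
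$$u_{\mathrm I}(w+a)=\max\big\{\widehat F(a),\ \widehat G(a)\,|\widehat G(a)|\big\},\qquad u_{\mathrm{II}}(w+a)=\widehat H(a).$$

Given $r\ge2$, let $\tau=1/(4r-2)$, $p=p(0,\tau)$ and $p'=p(-\tau^2,0)$. A trade in $p^\perp$ is determined by its first two coordinates. Choose them as follows:

- $(-1,1)$ for one agent of type I, called agent 1;
- $(-1,-2\tau)$ for the other $r-1$ agents of type I;
- $(1,-2\tau)$ for the $r$ agents of type II.

These trades sum to zero and have all coordinates at least $-1$. They therefore define a feasible allocation $x$. We need the following values.

| $(s,t)$ | $F$ | $G\lvert G\rvert$ | $H$ |
|---|---|---|---|
| $(0,\tau)$ | $\tau^2$ | $-\tau^2$ | $\tau^2$ |
| $(-\tau^2,0)$ | $-\tau^2$ | $-\tau^4$ | $\tau^2$ |

Every agent other than agent 1 has utility $\tau^2$. Agent 1 has $z_1=(-1,1,-\tau)$, so $\widehat G(z_1)=-\tau$ and $\widehat F(z_1)\le p'\cdot z_1-\tau^2=-\tau$. The utility of agent 1 is thus $-\tau^2$. Agents of one type obtain different utilities, so $x$ is not Walrasian.

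By the table, a preferred trade of any agent other than agent 1 has positive value at both $p$ and $p'$. A preferred trade $a$ of agent 1 satisfies $\widehat G(a)>-\tau$ or $\widehat F(a)>-\tau^2$. In the first case $p\cdot a>0$, and in the second $p'\cdot a>0$. In any proposed objection, one of the two prices is therefore positive on all the trades. Hence $x\in C_f(\mathcal E^r)$.

### 3.3 TU-fuzzy core and its equivalence with competitive outcomes

The following concept is due to Song, Liu and Cui (2026).

**Definition 3.2.** A payoff vector $v\in\mathbb R^n$ is *blocked* if there are a nonempty $S\subseteq N$, rates $\pi_i>0$ and bundles $y_i\in X_i$ for $i\in S$ with
$$\sum_{i\in S}\pi_i(y_i-w_i)=0,\qquad\sum_{i\in S}\pi_iu_i(y_i)>\sum_{i\in S}\pi_iv_i.$$
The *TU-fuzzy core* $C^T_f(\mathcal E)$ consists of the pairs $(x,v)$ such that $x\in F(\mathcal E)$, $\sum_iv_i=\sum_iu_i(x_i)$ and $v$ is not blocked.

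For $p\in\mathbb R^\ell$, let $V_i(p)=\sup_{y\in X_i}\{u_i(y)-p\cdot(y-w_i)\}$. A pair $(x,v)$ with $x\in F(\mathcal E)$ is a *competitive outcome* if, for some $p$,
$$v_i=u_i(x_i)-p\cdot z_i=V_i(p)\quad\text{for all }i.$$
Taking weighted sums of the inequalities $u_i(y_i)\le v_i+p\cdot(y_i-w_i)$ shows that every competitive outcome lies in $C_f^T(\mathcal E)$.

**Theorem 3.5.** *Let $\mathcal E$ satisfy (A3), and let $(x,v)\in C_f^T(\mathcal E)$. There is $p\in\mathbb R^\ell$ such that $v_i=u_i(x_i)-p\cdot z_i$ for every agent, and $v_i=V_i(p)$ for all but at most $\ell$ agents.*

*Proof.* Define $D$ as in (3.2). For $t\in D$ and small $\varepsilon>0$, the bundles $x_i$ do not block with either of the rate vectors $\mathbf 1\pm\varepsilon t$. Hence
$$\sum_it_i\big(u_i(x_i)-v_i\big)=0\quad\text{for all }t\in D.\tag{3.5}$$
Since $D^\perp=\{(p\cdot z_i)_{i\in N}:p\in\mathbb R^\ell\}$, this proves the theorem for $n\le\ell$.

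Let $n\ge\ell+1$. In $\mathbb R^{\ell}\times\mathbb R$, consider $A_0=\{(0,1)\}$ and
$$A_i=\{(y-w_i,\theta):y\in X_i,\ \theta>v_i-u_i(y)\},\qquad b_i=(z_i,\ v_i-u_i(x_i))\in\operatorname{cl}A_i.$$
A vanishing convex combination of one point from each of $A_0,\dots,A_n$ would block $v$. So these $n+1\ge\ell+2$ sets avoid the origin.

Lemma 3.1 gives $(p,p_0)\ne0$ with $p_0\ge0$ that is nonnegative on every $b_i$ and on all but at most $\ell$ of the sets $A_i$. Since $\sum_{i\in N}b_i=0$, it vanishes on every $b_i$ with $i\in N$.

At least one $i\in N$ is not excluded. If $p_0=0$, then $p\neq0$ is nonnegative on $X_i-w_i$ for this agent, contrary to (A3). We may thus take $p_0=1$. Then $v_i=u_i(x_i)-p\cdot z_i\le V_i(p)$ for all $i$, and $v_i\ge V_i(p)$ for the agents not excluded. ∎

In contrast to Example 3.1, a fixed number of copies now removes all exceptions, whatever the utility functions are.

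**Theorem 3.6.** *Let $\mathcal E$ satisfy (A3).*

*(i) Suppose that every type has at least $\ell+1$ agents. If $(x,v)\in C^T_f(\mathcal E)$ and $\bar v$ is obtained by averaging $v$ within each type, then $(x,\bar v)$ is a competitive outcome. In particular, $C_f^T(\mathcal E)\ne\emptyset$ if and only if a competitive outcome exists.*

*(ii) If every type has at least $\ell+2$ agents, then $C^T_f(\mathcal E)$ equals the set of competitive outcomes.*

*Proof.* (i) The set of unblocked payoff vectors is an intersection of half-spaces, and it is invariant under permutations within types. Hence $(x,\bar v)\in C_f^T(\mathcal E)$. Apply Theorem 3.5 to this pair. Each type contains an agent with $\bar v_i=V_i(p)$. Both sides depend only on the type, so the equality holds for everyone.

(ii) By (i), it suffices to show that $v=\bar v$ for every $(x,v)\in C_f^T(\mathcal E)$. Let $i$ and $j$ have the same type, with $v_i\ne v_j$. Take $s\in D$ and $t=\mathbf 1+\varepsilon s\gg0$.

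Let the two agents exchange roles: $i$ consumes $x_j$ at rate $t_j$, and $j$ consumes $x_i$ at rate $t_i$. Every other agent $k$ consumes $x_k$ at rate $t_k$. The weighted net trades sum to zero. By (3.5), the weighted utility is $\sum_kt_kv_k$, whereas the weighted payoff is
$$\sum_kt_kv_k+\varepsilon(s_j-s_i)(v_i-v_j).$$
As $v$ is not blocked for either sign of $\varepsilon$, we get $s_i=s_j$.

Suppose now that $v$ is not constant on the set $T$ of agents of some type. Any two members of $T$ either have different payoffs or both differ in payoff from a third member. So every $s\in D$ is constant on $T$, and $D$ has codimension at least $|T|-1\ge\ell+1$ in $\mathbb R^n$. This is impossible, since $D$ is defined by $\ell$ linear equations. ∎

One family of economies shows that all three constants in Theorems 3.5 and 3.6 are optimal for every $\ell\ge1$.

**Example 3.2.** Let $c_0=-e$ and $c_k=e_k$ for $1\le k\le\ell$. All agents have consumption set $[0,2]^\ell$, endowment $e$ and utility
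$$u(y)=\begin{cases}1,&y\in\{e+c_0,\dots,e+c_\ell\},\\0,&y=e,\\-2\ell,&\text{otherwise.}\end{cases}$$
Since $\sum_kc_k=0$, we have $V_i(p)\ge1$ for every $p$.

Consider rates and bundles whose weighted net trades sum to zero. Let $\gamma_k$ be the total rate of the agents consuming $e+c_k$, and let $\beta$ be the total rate of those with utility $-2\ell$. The balance of good $k$ gives $|\gamma_k-\gamma_0|\le\beta$. If one of $\gamma_0,\dots,\gamma_\ell$ is zero, each of the others is at most $2\beta$. The weighted utility $\sum_k\gamma_k-2\ell\beta$ is then at most zero.

With $n=\ell$ agents, some $\gamma_k$ is always zero. So the endowment allocation with $v=0$ belongs to $C_f^T(\mathcal E)$. No competitive outcome exists, because its total utility would be at least $\ell$. Hence $\ell+1$ cannot be lowered in Theorem 3.6(i).

With $n=\ell+1$ agents, all $\gamma_k$ can be positive only if each $e+c_k$ is consumed by exactly one agent. In that case $\beta=0$ and the rates are equal. Consequently the allocation $(e+c_0,\dots,e+c_\ell)$ belongs to $C^T_f(\mathcal E)$ together with any $v\ge0$ whose sum is $\ell+1$. For $v=(\ell+1,0,\dots,0)$, there are $\ell$ agents with $v_i<V_i(p)$ at every price. Hence neither $\ell$ in Theorem 3.5 nor $\ell+2$ in Theorem 3.6(ii) can be lowered.

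## 4 Concluding remarks

First, convexity in Aubin's equivalence theorem is needed only for a few agents. In a standard economy, every fuzzy core allocation has a price at which all budgets balance and all but at most $\ell-1$ agents consume a bundle they demand. When the net trades determine the price, each exception is the only seller of some composite good.

Second, the two cores respond differently to replication. With three goods, the fuzzy core of a standard economy can treat identical agents unequally in every replica. With interior endowments, the TU-fuzzy core is exactly competitive from $\ell+2$ copies on. From $\ell+1$ copies on, Theorem 3.6 gives a necessary and sufficient condition for its non-emptiness, with no concavity, continuity or local stability assumption.

Third, all our bounds rely on a finite number of goods. Moreover, when the net trades span less than a hyperplane, Theorem 3.1 bounds the number of exceptional agents, but we have not determined which sets of agents can occur.
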